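# A Short Proof of the Sum-Rate Capacity Theorem for Interference Networks with a Sequence of Less-Noisy Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani determined the sum-rate capacity of memoryless single-hop networks whose receivers satisfy a sequence of less-noisy conditions, for any number of terminals and any assignment of messages. This paper gives a short proof of that theorem under the same conditions, for general alphabets and with optional power constraints. The converse needs no recursion over the receivers. The difference between the single-letter expression and the multi-letter Fano bound is written exactly in terms of total correlations, which pair off into nonnegative differences. Achievability follows from one ordering of the messages and the point-to-point random coding theorem. The capacity formula is understood as a supremum, which is shown to be attained for finite alphabets without power constraints.**

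# I. INTRODUCTION

In an interference network, several transmitters share a memoryless channel to several receivers. Each transmitter knows some of the messages, and each receiver wants some of them. Exact capacity results that allow arbitrarily many receivers are rare. One of them is the main result of Farsani's paper [1]: under suitable less-noisy conditions, successive decoding achieves the sum-rate capacity [1, Th. 7]. Its converse is an outer bound that holds under weaker conditions [1, Th. 5]. We reprove both statements.

*Less-noisy networks:* Following Körner and Marton [3], an output $Y_b$ is less noisy than an output $Y_a$ if $I(U;Y_a)\le I(U;Y_b)$ for every joint distribution of an auxiliary variable $U$ and the input. The conditions in [1] require such comparisons when certain inputs are given.

The difficult step in [1] is to single-letterize a sum of block mutual informations, one for each receiver. The proof in [1, (81)–(96)] applies the Csiszár–Körner identity [4] once for each pair of adjacent receivers. Each stage passes a remainder to the next, the direction of the chain rule alternates, and the last stage depends on the parity of the number of receivers. Farsani and Khandani [2] use the same recursion for the classical multi-user interference channel. We know of no other proof of this multi-receiver bound. Here the recursion is replaced by one identity, equation (10), whose terms are nonnegative by a lemma with a proof of a few lines.

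*Earlier work:* The ingredients of this argument have appeared in other problems. Wang and Nair [5, Lemma 1] exchanged two less-noisy outputs one coordinate at a time in order to avoid the Csiszár–Körner identity for broadcast channels. For those channels, the comparison in our Lemma 2 follows quickly from their lemma. Farsani [6, Lemma 1 and (12)] used an entropy form of that comparison in a two-user converse.

The closest work is that of Qu, Fan, Chen, Wang and Dong [7]. In a converse for treating interference as noise, they compare total correlations through the less-noisy order and expand block mutual information in total correlations. We therefore claim no novelty for the tools of Section III, although we prove them in full. Our contribution is to observe that, along the nested message sets of [1], these tools prove the outer bound for all receivers at once. The coding scheme is that of [1], with its analysis reduced to one inequality.

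Section II fixes the model. Section III compares two receivers. The two theorems are proved in Subsection IV.A. Subsections IV.B and IV.C contain extensions and a note on the maximization, which the main proofs do not use.

# II. PRELIMINARIES

The network has inputs $\mathbb X=\{X_1,\dots,X_{K_1}\}$ and outputs $Y_1,\dots,Y_{K_2}$. It is memoryless and has no feedback. The alphabets are standard Borel spaces, so discrete and Gaussian networks are both covered.

The messages $\mathbb M=\{M_1,\dots,M_K\}$ are independent and uniform on finite sets. A subset of $\mathbb M$ also denotes the corresponding tuple of random variables. In a code of length $n$, the word $X_i^n$ is a function of a subset $\mathbb M_{X_i}$, and receiver $j$ estimates a subset $\mathbb M_{Y_j}$ from $Y_j^n$. Every message is held by some transmitter and wanted by some receiver. Real inputs may be subject to power constraints $\frac1n\sum_t\mathbb E[X_{i,t}^2]\le P_i$.

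Let $P_e$ be the probability that some receiver errs. Rates $(R_1,\dots,R_K)$ are achievable if some sequence of codes has $P_e\to0$ and $\liminf \frac1nH(M_m)\ge R_m$ for every $m$. The sum-rate capacity $\mathcal C_{sum}$ is the supremum of $\sum_m R_m$ over achievable rates.

***Definition 1:*** **Unconnected messages.** *The transmitters connected to $Y_j$ are those on whose inputs the conditional law of $Y_j$ depends. The set $\mathbb M_{c\nrightarrow Y_j}$ consists of the messages that none of these transmitters holds.*

As in [1, (5)], the model assumes that no receiver wants a message unconnected to it:

$$\mathbb M_{Y_j}\cap\mathbb M_{c\nrightarrow Y_j}=\emptyset. \tag{1}$$

***Definition 2:*** **Less-noisy ordering.** *For $\Omega\subseteq\mathbb M$, let $\mathbb X_\Omega=\{X_i:\mathbb M_{X_i}\subseteq\Omega\}$. We write $Y_a\preceq_\Omega Y_b$ if*

$$I(U;Y_a|\mathbb X_\Omega)\le I(U;Y_b|\mathbb X_\Omega)\quad\text{for all distributions}\quad P_{U,\mathbb X-\mathbb X_\Omega}\prod_{X_i\in\mathbb X_\Omega}P_{X_i}, \tag{2}$$

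*where the outputs are generated from $\mathbb X$ by the network.*

Assign each message to the last receiver that wants it, by setting

$$\mathbb W_j=\bigcup_{l\ge j}\mathbb M_{Y_l},\qquad \mathbb L_j=\mathbb W_j-\mathbb W_{j+1}.$$

Thus $\mathbb M=\mathbb W_1\supseteq\dots\supseteq\mathbb W_{K_2+1}=\emptyset$, and the sets $\mathbb L_j\subseteq\mathbb M_{Y_j}$ partition $\mathbb M$.

***Definition 3:*** **The single-letter expression.** *A test distribution consists of independent variables $Q,V_1,\dots,V_K$ and inputs $X_i=f_i(V_{\mathbb M_{X_i}},Q)$, where $V_\Omega=(V_m:M_m\in\Omega)$. Power-constrained inputs must satisfy $\mathbb E[X_i^2]\le P_i$. Taking the supremum over test distributions, define*

$$\mathcal C^*=\sup\ \sum_{j=1}^{K_2}I\big(V_{\mathbb L_j};Y_j\,\big|\,V_{\mathbb W_{j+1}},Q\big). \tag{3}$$

This is the expression in [1, (75) and (108)], where $V_m$ is written $M_m$ and the supremum is written as a maximum. Replacing $\mathbb L_j$ by $\mathbb M_{Y_j}$ changes nothing, since the added variables already appear in the conditioning. Our converse produces finite-valued $Q,V_1,\dots,V_K$, and our coding scheme accepts arbitrary ones. Both theorems therefore hold whether or not these variables are required to be finite-valued.

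***Lemma 1)*** *Suppose that $Y_a\preceq_\Omega Y_b$. In one use of the network, let $(U,D)\to\mathbb X\to(Y_a,Y_b)$ be a Markov chain in which $\mathbb X_\Omega$ is a function of $D$. Then*

$$I(U;Y_a|D)\le I(U;Y_b|D).$$

*In particular, $Y_a\preceq_{\Omega'}Y_b$ for every $\Omega'\supseteq\Omega$.*

*Proof of Lemma 1)* Given $D=d$, the inputs in $\mathbb X_\Omega$ are constants, so the conditional law of $(U,\mathbb X)$ has the form in (2). Apply (2) and average over $d$. For the last assertion, take $D=\mathbb X_{\Omega'}$. ■

This observation corresponds to [1, Lemma 2]. Apart from basic properties of mutual information and Fano's inequality, the only information-theoretic result we quote is Shannon's.

***Random coding theorem*** [9, Sec. 3.1]. *Let $(V,S)$ be a pair of random variables, and let $0\le R<I(V;S)$ or $R=0$. Draw $\lceil2^{nR}\rceil$ words of length $n$ with i.i.d. entries of law $P_V$, and send a uniformly chosen word through the memoryless channel $P_{S|V}$. There is a decoder, knowing the codebook, whose error probability averaged over the codebook tends to zero.*

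The case of general alphabets follows from the finite case by quantizing $V$ and $S$ at the decoder, because $I(V;S)$ is the supremum of its values over finite quantizations.

# III. COMPARISON OF TWO RECEIVERS

Fix a code of length $n$. Let $Z^n=(Z_1,\dots,Z_n)$, where $Z_t$ is the time-$t$ output of a prescribed receiver, which may differ for different $t$. For $\Omega\subseteq\mathbb M$, define

$$T(Z^n|\Omega)=\sum_{t=1}^n I(\mathbb M;Z_t|\Omega)-I(\mathbb M;Z^n|\Omega). \tag{4}$$

Define $T$ for subsequences of $Z^n$ in the same way. Every mutual information in (4) is at most $H(\mathbb M)$, so $T$ is finite for all alphabets. For finite alphabets it equals $\sum_tH(Z_t|\Omega)-H(Z^n|\Omega)$, the conditional form of Watanabe's total correlation [8].

***Lemma 2)*** *We have $T(Z^n|\mathbb M)=0$ and $T(Z^n|\Omega)\ge0$. Moreover, if $Y_a\preceq_\Omega Y_b$, then*

$$T(Y_a^n|\Omega)\le T(Y_b^n|\Omega). \tag{5}$$

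*Proof of Lemma 2)* The first equality is immediate from (4). Fix $t$, and let $U$ be $Z^n$ with $Z_t$ deleted. By memorylessness, the time-$t$ outputs depend on $(\mathbb M,U)$ only through the time-$t$ inputs, which are functions of $\mathbb M$. Hence

$$I(\mathbb M;Z_t|\Omega)=I(\mathbb M,U;Z_t|\Omega)=I(U;Z_t|\Omega)+I(\mathbb M;Z_t|U,\Omega).$$

The last term equals $I(\mathbb M;Z^n|\Omega)-I(\mathbb M;U|\Omega)$, so

$$T(Z^n|\Omega)=T(U|\Omega)+I(U;Z_t|\Omega). \tag{6}$$

Deleting the coordinates one by one gives $T\ge0$.

Now suppose that $Y_a\preceq_\Omega Y_b$, and replace $Z_t=Y_{a,t}$ by $Y_{b,t}$. The first term on the right of (6) is unchanged. The second does not decrease, by Lemma 1 with $D=\Omega$. Making this replacement for $t=1,\dots,n$ turns $Y_a^n$ into $Y_b^n$ and proves (5). ■

The quantity $T$ measures exactly the effect of single-letterization. For $\Omega\subseteq\Omega'\subseteq\mathbb M$ and any observation $Z$, the chain rule gives $I(\Omega';Z|\Omega)=I(\mathbb M;Z|\Omega)-I(\mathbb M;Z|\Omega')$. Applying this to each $Z_t$ and to $Z^n$ yields

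$$\sum_{t=1}^nI(\Omega';Z_t|\Omega)-I(\Omega';Z^n|\Omega)=T(Z^n|\Omega)-T(Z^n|\Omega'). \tag{7}$$

For example, take two receivers and $\Omega=\mathbb M_{Y_2}$. Single-letterizing $I(\Omega;Y_2^n)$ can lower it by at most $T(Y_2^n|\Omega)$. Single-letterizing $I(\mathbb M;Y_1^n|\Omega)$ raises it by exactly $T(Y_1^n|\Omega)$. If $Y_2\preceq_\Omega Y_1$, the gain covers the loss. The same accounting works for every adjacent pair in a longer sequence.

# IV. GENERAL MULTI-RECEIVER NETWORKS

## IV.A) Outer bound and sum-rate capacity

***Theorem 1)*** **[1, Th. 5]** *If the network satisfies*

$$Y_j\preceq_{\mathbb W_j}Y_{j-1},\qquad j=2,\dots,K_2, \tag{8}$$

*then $\mathcal C_{sum}\le\mathcal C^*$.*

*Proof of Theorem 1)* Fix a code of length $n$. The messages $\mathbb L_j$ are decoded at receiver $j$ and are independent of $\mathbb W_{j+1}$. Fano's inequality, summed over $j$, gives

$$(1-P_e)H(\mathbb M)-K_2\le\sum_{j=1}^{K_2}I(\mathbb L_j;Y_j^n|\mathbb W_{j+1}). \tag{9}$$

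Apply (7) with $Z^n=Y_j^n$, $\Omega=\mathbb W_{j+1}$ and $\Omega'=\mathbb W_j$. Sum over $j$ and group the terms with the same conditioning. Since $T(Y_1^n|\mathbb W_1)=0$, the result is

$$\begin{aligned}
&\sum_{t=1}^n\sum_{j=1}^{K_2}I(\mathbb L_j;Y_{j,t}|\mathbb W_{j+1})-\sum_{j=1}^{K_2}I(\mathbb L_j;Y_j^n|\mathbb W_{j+1})\\
&\qquad=T(Y_{K_2}^n|\emptyset)+\sum_{j=2}^{K_2}\Big[T(Y_{j-1}^n|\mathbb W_j)-T(Y_j^n|\mathbb W_j)\Big].
\end{aligned} \tag{10}$$

By Lemma 2 and (8), the first term on the right and every bracket are nonnegative.

Finally, let $Q$ be uniform on $\{1,\dots,n\}$ and independent of the messages. Let $V_m=M_m$, and let $f_i(\cdot,t)$ be the $t$-th symbol of encoder $i$. This is a test distribution, and the double sum in (10) is $n$ times its value in (3). Therefore

$$(1-P_e)H(\mathbb M)-K_2\le n\,\mathcal C^*.$$

Divide by $n$ and let $n\to\infty$. ■

***Theorem 2)*** **[1, Th. 7]** *For $j=2,\dots,K_2$, let $\lambda_j$ be a permutation of $\{1,\dots,j-1\}$. For $\theta=1,\dots,j-1$, put*

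$$\Omega_{j,\theta}=\mathbb W_{j+1}\cup\Big(\mathbb L_j\cap\bigcap_{s=1}^{\theta}\mathbb M_{c\nrightarrow Y_{\lambda_j(s)}}\Big).$$

*Assume that*

$$Y_j\preceq_{\Omega_{j,\theta}}Y_{\lambda_j(\theta)}\qquad\text{whenever }\ \Omega_{j,\theta}\ne\mathbb W_j\ \text{ or }\ \lambda_j(\theta)=j-1. \tag{11}$$

*Then $\mathcal C_{sum}=\mathcal C^*$, and successive decoding achieves every smaller sum-rate.*

Condition (11) is exactly the hypothesis of [1, Th. 7]. The case $\Omega_{j,\theta}\neq\mathbb W_j$ is [1, (106)], and the remaining case is [1, (107)].

*Proof of Theorem 2)* Choose $\theta$ with $\lambda_j(\theta)=j-1$. Since $\Omega_{j,\theta}\subseteq\mathbb W_j$, condition (11) and Lemma 1 give (8). The converse thus follows from Theorem 1. For achievability, fix a test distribution.

*Order and rates:* We have

$$\mathbb W_{j+1}\subseteq\Omega_{j,j-1}\subseteq\dots\subseteq\Omega_{j,1}\subseteq\mathbb W_j,$$

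so all the sets $\mathbb W_j$ and $\Omega_{j,\theta}$ form one chain under inclusion. Renumber the messages so that each set in the chain is an initial segment of $M_1,\dots,M_K$. With $V^{m-1}=(V_1,\dots,V_{m-1})$, define

$$r_m=I(V_m;Y_j|V^{m-1},Q)\qquad\text{for }M_m\in\mathbb L_j. \tag{12}$$

By the chain rule, $\sum_m r_m$ is the sum in (3).

Receiver $k$ will decode the messages in $\mathbb D_k=\mathbb W_k-\mathbb M_{c\nrightarrow Y_k}$ in increasing order. By (1), these include all the messages it wants. Its single-letter observation when it reaches $M_m\in\mathbb D_k$ is

$$S_{k,m}=\big(Y_k,\ Q,\ (V_l:\ l<m,\ M_l\in\mathbb D_k)\big).$$

We claim that

$$r_m\le I(V_m;Y_k|V^{m-1},Q)=I(V_m;S_{k,m})\qquad\text{for }M_m\in\mathbb D_k. \tag{13}$$

To prove the inequality, let $M_m\in\mathbb L_j$, so that $j\ge k$. If $j=k$, it is the definition (12). Otherwise write $k=\lambda_j(\theta)$. Since $M_m\notin\mathbb M_{c\nrightarrow Y_k}$, we have $M_m\in\mathbb W_j-\Omega_{j,\theta}$. Hence (11) applies, and the initial segment $\Omega_{j,\theta}$ lies within $\{M_1,\dots,M_{m-1}\}$. Lemma 1 with $U=V_m$ and $D=(V^{m-1},Q)$ gives the inequality.

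For the equality, independence shows that the middle term of (13) is $I(V_m;Y_k,V^{m-1},Q)$. Because $\mathbb W_k$ is an initial segment, the components of $V^{m-1}$ absent from $S_{k,m}$ all belong to messages unconnected to $Y_k$. They are jointly independent of $(V_m,S_{k,m})$ and can be dropped.

*Coding:* Choose $0\le R_m<r_m$, or $R_m=0$ if $r_m=0$. Draw $Q^n$ i.i.d. from $P_Q$. Independently for each $m$, draw a codebook of rate $R_m$ with i.i.d. entries of law $P_{V_m}$. Transmitter $i$ applies $f_i$ letter by letter to $Q^n$ and the codewords of its messages.

Consider the sequence $S_{k,m}^n$ formed with the true codewords. The sequence $Q^n$ and the transmitted codewords of the other messages are i.i.d. over time, and are independent of $M_m$ and its codebook. Thus $S_{k,m}^n$ is the output of the memoryless channel $P_{S_{k,m}|V_m}$ driven by the codeword of $M_m$. By (13) and the random coding theorem, $M_m$ can be decoded from it with vanishing average error probability.

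Receiver $k$ runs these decoders in order, forming each $S_{k,m}^n$ from its earlier decisions. Up to and including its first wrong decision, it uses the true sequences. The average of $P_e$ is therefore bounded by a sum of at most $KK_2$ vanishing probabilities.

If there are power constraints, fix $\delta>0$. Replace any constrained input word of energy greater than $(1+\delta)nP_i$ by the zero word, and append $\lceil\delta n\rceil$ idle channel uses in which the constrained inputs are zero. Every word now meets its constraint. By the law of large numbers, a replacement occurs with vanishing probability. The rates are divided by $1+\delta$, and $\delta$ is arbitrary.

Finally, fix a realization of $Q^n$ and the codebooks whose error probability is at most the average. Letting $R_m\to r_m$ and taking the supremum over test distributions gives $\mathcal C_{sum}\ge\mathcal C^*$. ■

***Remark 1:*** For $K_2=2$, condition (11) reads $Y_2\preceq_{\mathbb M_{c\nrightarrow Y_1}}Y_1$, and Theorem 2 is [1, Th. 3]. In a fully connected network, $\Omega_{j,\theta}=\mathbb W_{j+1}$, and we recover [1, Corollary 2].

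## IV.B) Generalizations

Each bracket in (10) is bounded separately, so the proof also accommodates weights.

***Corollary 1)*** *Let $\mu_1\ge\dots\ge\mu_{K_2}\ge0$. Under (8), all achievable rates satisfy*

$$\sum_{j=1}^{K_2}\mu_j\sum_{M_m\in\mathbb L_j}R_m\le\sup\ \sum_{j=1}^{K_2}\mu_j\,I\big(V_{\mathbb L_j};Y_j\,\big|\,V_{\mathbb W_{j+1}},Q\big),$$

*where the supremum is over test distributions. Under (11), this bound is tight.*

*Proof of Corollary 1)* Multiply the $j$-th Fano inequality and the $j$-th instance of (7) by $\mu_j$ before summing. The brackets in (10) become

$$\mu_{j-1}T(Y_{j-1}^n|\mathbb W_j)-\mu_jT(Y_j^n|\mathbb W_j),$$

which are nonnegative by Lemma 2. The bound is tight under (11) because, for each $j$, the rates (12) of the messages in $\mathbb L_j$ add up to the $j$-th term of (3). ■

The comparison in Lemma 2 conditions only on messages, never on outputs. This gives the refinement in [1] for the classical interference channel directly.

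***Corollary 2)*** **[1, Th. 6]** *Let $K_1=K_2=K$ and $\mathbb M_{X_j}=\mathbb M_{Y_j}=\{M_j\}$. Suppose that, for $j=2,\dots,K$,*

$$I(U;Y_j|X_j,\dots,X_K)\le I(U;Y_{j-1}|X_j,\dots,X_K)$$

*for all distributions $P_{X_1}\cdots P_{X_K}P_{U|X_1\dots X_K}$. Then, with the supremum subject to any power constraints,*

$$\mathcal C_{sum}\le\sup_{P_Q\prod_iP_{X_i|Q}}\ \sum_{j=1}^KI(X_j;Y_j|X_{j+1},\dots,X_K,Q).$$

*Proof of Corollary 2)* The proof of Theorem 1 invokes (2) only for the law of $U$ and the time-$t$ inputs given a value of $\mathbb W_j$. Under this law the inputs are independent, so the present hypothesis suffices.

In any test distribution, the inputs are independent given $Q$. Also, for each $s$, the law of an output given $(V_s,\dots,V_K,Q)$ depends only on $(X_s,\dots,X_K,Q)$. Each $V_i$ in (3) can therefore be replaced by $X_i$. ■

***Remark 2:*** The bound for groups of receivers in [1, Th. 9] is Theorem 1 applied after merging each group into one receiver. Merging receivers cannot decrease the capacity.

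## IV.C) A note on the maximization

The coding theorem does not require the supremum in (3) to be attained. For finite alphabets, attainment follows from the usual support-reduction argument; see [10] for its use with independent sources in a network.

***Proposition 1)*** *Suppose that the input and output alphabets are finite and there are no power constraints. Then the supremum in (3) over finite-valued test distributions is attained.*

*Proof of Proposition 1)* Fix $Q$ at its best value. Number the messages so that each $\mathbb W_j$ is an initial segment, and write the objective as $\sum_m r_m$ using (12). Let $N$ be the number of joint input values, and let $\mathcal V_m$ be the support of $V_m$.

For $m=1,\dots,K$ in turn, vary $P_{V_m}$ on $\mathcal V_m$, holding the other marginals and the functions $f_i$ fixed, while preserving $P_{\mathbb X|V^{m-1}}$. This imposes $N\prod_{l<m}|\mathcal V_l|$ linear equations, which imply normalization.

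The terms $r_l$ with $l<m$ remain fixed, and so does the first entropy in $r_m=H(Y_j|V^{m-1})-H(Y_j|V^m)$. All remaining terms are conditioned on $V_m$ and are linear in $P_{V_m}$. The objective is therefore maximized at a vertex of the feasible polytope, which has at most $N\prod_{l<m}|\mathcal V_l|$ nonzero entries.

All alphabets are thus bounded in terms of $N$ and $K$. Only finitely many choices of the functions $f_i$ remain. For each choice, the objective is continuous on a compact product of simplices. ■

# CONCLUSION

We have reproved Farsani's outer bound and sum-rate capacity theorem under their original less-noisy conditions. Single-letterization at receiver $j$ subtracts the total correlation of its outputs given $\mathbb W_j$. At receiver $j-1$ it adds a total correlation with the same conditioning, and the less-noisy order makes the added term at least as large. Together with Fano's inequality, this proves the converse. For achievability, one ordering of the messages reduces every decoding step to a point-to-point problem.

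# REFERENCES

[1] R. K. Farsani, "Fundamental limits of communications in interference networks-Part IV: Networks with a sequence of less-noisy receivers," arXiv:1207.3040, 2012.

[2] R. K. Farsani and A. K. Khandani, "Novel techniques to derive capacity results for multi-user interference channels," arXiv:1702.05846, 2017.

[3] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (Keszthely, 1975), I. Csiszár and P. Elias, Eds., North-Holland, 1977, pp. 411–423.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 339–348, 1978.

[5] Z. V. Wang and C. Nair, "The capacity region of a class of broadcast channels with a sequence of less noisy receivers," arXiv:1001.1799, 2010.

[6] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv:1302.1837, 2013.

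[7] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

[8] S. Watanabe, "Information theoretical analysis of multivariate correlation," *IBM J. Res. Develop.*, vol. 4, no. 1, pp. 66–82, 1960.

[9] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[10] D. Rosset, N. Gisin, and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," arXiv:1709.00707, 2017.
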